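# Private capacities in multidimensional mechanism design

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with private capacities can lie about her unit costs and about how much work of each kind she is able to perform. Auletta, Penna and Persiano characterized truthfulness for such agents by two-cycle monotonicity when there is one kind of work and finitely many solutions. For two kinds of work they gave a counterexample.

We extend the characterization to *any number* of kinds of work, provided the domain of unit costs is convex and upward closed, as the usual domain of all nonnegative vectors is. With finitely many solutions and arbitrarily small capacities allowed, an algorithm is truthful if and only if it is two-cycle monotone and each agent, whatever her capacity, can avoid all work by reporting suitable costs. The second condition is needed already for one parameter. We also treat linear resource constraints and, when the capacities range over the positive reals and the algorithm is truthful for each fixed capacity, infinitely many solutions.

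Upward closure is the exact dividing line. With two or more parameters, on every convex domain of nonnegative costs that has more than one point and whose closure is not upward closed, it is not enough to check cycles with a bounded number of edges.

# 1 Introduction

A mechanism consists of an algorithm, which assigns work to selfish agents on the basis of their reports, and of payments, which should make truthful reporting optimal. In many settings, suitable payments exist exactly when the algorithm satisfies *two-cycle monotonicity*, a condition that compares only two reports at a time. The designer can then concentrate on the algorithm. We ask whether this remains possible when an agent has several private costs and several private capacities, as in the following problem.

**Example 1 (unrelated machines with restricted assignment [NR01, APP09])** There are $k$ jobs, and each agent owns a machine. She alone knows the time $t_j$ that her machine needs for job $j$. She also knows a bit $c_j$ that says whether the machine can run job $j$ at all. A set of jobs $w\in\{0,1\}^k$ costs her $t\cdot w$ if $w\le c$, and has infinite cost otherwise. She may misreport both $t$ and $c$.

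Auletta, Penna and Persiano [APP09] introduced this model. Their main theorem (Theorem 12) states that two-cycle monotonicity characterizes truthfulness when there are one cost, one capacity and finitely many solutions. They also show that the characterization can fail for two parameters, even on a convex domain of costs (Theorem 18). This suggests that problems such as Example 1 admit no simple characterization.

We show that they do admit one. In the counterexamples of [APP09], one of the two costs cannot be raised. If instead the domain of costs is convex and *upward closed*, the characterization holds in every dimension (Theorem 7). More precisely, with finitely many solutions and arbitrarily small capacities allowed, truthfulness is equivalent to two-cycle monotonicity together with *flexibility*: the agent can avoid all work without lowering her capacity. Flexibility is missing from the one-parameter statement of [APP09], where it is also necessary (Remark 8). The payments are unique up to a constant and are given by a single integral.

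This follows from a more general result (Theorem 9). For finitely many solutions, consider any polygonally connected, upward closed domain on which two-cycle monotonicity suffices without capacities. On such a domain, it still suffices for flexible algorithms after private capacities are placed on finitely many linear resources. With capacities ranging over the positive reals, we also obtain a characterization for infinitely many solutions (Corollary 14). We apply these results to greedy-type algorithms, to bounded costs with reserve values, and to nonadditive costs (Section 3).

Finally, we determine all convex domains of nonnegative costs on which such a result is possible (Theorem 18). For two or more parameters and more than one type, there is a dichotomy. If the closure of the domain is upward closed, two-cycles suffice for flexible algorithms with finitely many solutions. Otherwise, cycles with at most $\ell$ edges do not suffice, for any $\ell$.

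**Connections with existing work.** Rochet [Roc87] characterized truthfulness by cycles with any number of edges, and Gui *et al* [GMV04] developed the graph interpretation. For finitely many outcomes, Bikhchandani *et al* [BCL+06] proved that two-cycles suffice on certain rich domains, and Saks and Yu [SY05] proved it for all convex domains. Ashlagi *et al* [ABHM10] classified the domains on which two-cycles suffice for all finite-valued randomized rules. Our dichotomy answers the analogous question for convex domains with private capacities. Later work treats infinitely many outcomes [AK14], nonconvex domains [KL21], nonlinear valuations [KK24], and domains where three-cycles suffice [MR13]. These results concern finite valuations. With private capacities, the two-cycle inequality is available only for some pairs of reports, so they do not apply directly.

The closest work is [APP09]. Private capacities also appear in optimal auction design [IK08, MV09, GN09], with one cost or value parameter and one capacity per agent. The characterizations in [IK08, GN09] combine the envelope formula with the requirement that utility be nondecreasing in the capacity. We use the same two ingredients. Our main step is to *derive* the second from conditions on the algorithm alone, in any dimension. Mu'alem [Mua14] gives cycle conditions for private budgets, which constrain payments rather than work.

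## 1.1 Agents with several private capacities

Write $\mathbb R_+=[0,\infty)$. An agent receives a *work* $w$ from a set $W\subseteq\mathbb R_+^k$. If the problem has finitely many solutions, then $W$ is finite. She has a private *type* $t$ in a nonempty domain $T\subseteq\mathbb R^k$.

There are $m$ *resources*, described by public vectors $a_1,\dots,a_m\in\mathbb R_+^k$, and work $w$ uses $a_j\cdot w$ units of resource $j$. The agent has a private *capacity*

$$c\in C=C_1\times\dots\times C_m,\qquad \emptyset\ne C_j\subseteq[0,\infty].$$

We say that $w$ *fits* $c$ if $a_j\cdot w\le c_j$ for all $j$. The cost of $w$ is $t\cdot w$ if $w$ fits $c$, and is infinite otherwise.

The model of [APP09] is the case of *coordinate capacities*: $m=k$ and $a_j$ is the $j$-th unit vector $e_j$. There, $w$ fits $c$ exactly when $w\le c$.

The domain $T$ is *upward closed* if $t+sa_j\in T$ for all $t\in T$, $s\ge0$ and $j$. That is, the cost of using any resource can be raised at will. It is *polygonally connected* if any two of its points are joined by a path of finitely many segments in $T$.

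### 1.1.1 Reduction to a single agent

As in [APP09], algorithms are defined on all reports and always respect the reported capacities. Fix an agent and the reports of all the others. The algorithm then induces a *work function* $f:T\times C\to W$ such that $f(t,c)$ fits $c$ for every *bid* $(t,c)$.

**Definition 2** *A work function $f$ is truthful if there is a payment function $p:T\times C\to\mathbb R$ such that*

$$p(t,c)-t\cdot f(t,c)\ \ge\ p(t',c')-t\cdot f(t',c')\qquad\text{whenever } f(t',c')\text{ fits }c. \tag{1}$$

*It is truthful for fixed capacities if some $p$ satisfies (1) whenever $c'=c$.*

Payments can be chosen separately for each agent and each vector of the other bids. Hence an algorithm is truthful in dominant strategies exactly when all its work functions are truthful. From now on we consider a single work function.

### 1.1.2 Cycles and flexibility

A *cycle with $r$ edges* is a sequence of bids $(t^1,c^1),\dots,(t^r,c^r)$, indexed modulo $r$, whose works $w^i=f(t^i,c^i)$ are such that $w^{i+1}$ fits $c^i$ for every $i$. Its *length* is

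$$\sum_{i=1}^r t^i\cdot(w^{i+1}-w^i).$$

**Definition 3** *A work function is $\ell$-cycle monotone if every cycle with at most $\ell$ edges has nonnegative length. In particular, it is two-cycle monotone if, for $w=f(t,c)$ and $w'=f(t',c')$,*

$$(t-t')\cdot(w'-w)\ge0\qquad\text{whenever }w'\text{ fits }c\text{ and }w\text{ fits }c'. \tag{2}$$

This is the form of two-cycle monotonicity used in Fact 13 and in the proofs of [APP09]. Summing (1) around a cycle gives the usual necessary condition.

**Fact 4** *A truthful work function is $\ell$-cycle monotone for every $\ell$.*

For functions $T\to W$ without capacities, we use the same definitions with every work fitting. We call $(T,W)$ a *monotonicity domain* if every two-cycle monotone function $T\to W$ is truthful. The following is the only outside result that we use.

**Theorem 5** *Let $T$ be convex. Then $(T,W)$ is a monotonicity domain if $W$ is finite ([SY05]; see also the supplement of [ABHM10]) or if $k=1$ ([Mye81, Roc87, AT01]).*

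Our second condition says that a limit which the agent can impose through her capacity can also be met through her type alone.

**Definition 6 (flexible)** *A work function $f$ is flexible if, for all $c,c'\in C$, there is $t\in T$ such that $f(t,c)$ fits $c'$.*

Suppose that capacities are coordinate capacities, $W$ is finite, and $\inf C_j=0$ for all $j$. Then flexibility simply means that, for every $c$, some type receives work $0$.

# 2 Characterizations for multi-parameter agents

We first state the result in the model of [APP09]. Let $\mathbf 1=(1,\dots,1)$.

**Theorem 7** *Consider coordinate capacities in any dimension $k$. Let $T$ be convex and upward closed, let $W$ be finite, and let $\inf C_j=0$ for all $j$. A work function $f$ is truthful if and only if*

1. *$f$ is two-cycle monotone, and*
2. *for every $c\in C$ there is $t\in T$ with $f(t,c)=0$.*

*In this case the payments are, up to one additive constant,*

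$$p(t,c)=t\cdot f(t,c)+\int_0^\infty \mathbf 1\cdot f(t+s\mathbf 1,c)\,ds. \tag{3}$$

The theorem covers $T=\mathbb R_+^k$ and $T=(0,\infty)^k$. Example 1 is the case $W=C=\{0,1\}^k$. Under (3), a truthful agent always has nonnegative utility.

**Remark 8** Condition 2 cannot be omitted, even for $k=1$ and $T=C=\mathbb R_+$. Let $f(t,c)=1$ if $c\ge1$, and $f(t,c)=0$ otherwise. This function is two-cycle monotone, because (2) never applies to two different works. By (1), truthful payments could depend only on the work, and they would satisfy $p_1-t\ge p_0$ for all $t$. This is impossible. Thus Theorem 12 of [APP09] needs an additional hypothesis when types are unbounded. Its proof excludes negative cycles, but an edge of the graph used there can still have length $-\infty$.

We derive Theorem 7 from the following statement.

**Theorem 9** *Let $T$ be polygonally connected and upward closed. Assume that $W$ is finite or that none of the sets $C_j$ has a smallest element. Let $f$ be a work function.*

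1. *Suppose that (a) $(T,W)$ is a monotonicity domain, or (b) $T$ is convex and $f$ is truthful for fixed capacities. If $f$ is two-cycle monotone and flexible, then it is truthful, and its payments are unique up to one additive constant.*
2. *If $\inf C_j=0$ for all $j$ and $f$ is truthful, then it is two-cycle monotone and flexible.*

For each fixed capacity, the agent's utility is determined up to a constant. The task is to choose these constants consistently. We compare capacities that differ in one entry, and show that the types whose work under the larger capacity fits the smaller one form a connected set. This is where upward closure is used.

## 2.1 Utilities for fixed capacities

We say that a vector $w$ *supports* a function $u:T\to\mathbb R$ at $t$ if

$$u(t')\ge u(t)-(t'-t)\cdot w\qquad\text{for all }t'\in T.$$

Adding a constant to $u$ does not affect this property. We need the standard envelope formula, whose proof is recalled in Appendix A.1.

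**Lemma 10** *Suppose that, for every $s\in[0,S]$, the point $t+sd$ is in $T$ and $w(s)$ supports $u$ at $t+sd$. Then $u$ is continuous on this segment, and*

$$u(t)=u(t+Sd)+\int_0^S d\cdot w(s)\,ds.$$

In Lemmas 11–13, $f$ satisfies all hypotheses of Theorem 9(1). In both cases (a) and (b), it is truthful for fixed capacities. Take corresponding payments $p$ and define

$$u_c(t)=p(t,c)-t\cdot f(t,c).$$

Inequality (1) with $c'=c$ says precisely that $f(t,c)$ supports $u_c$ at $t$, for every $t$.

**Lemma 11** *If $c\le c'$ and $w=f(t,c')$ fits $c$, then $w$ supports $u_c$ at $t$.*

PROOF. Every work $f(t',c)$ fits $c'$, so (2) gives

$$(t-t')\cdot\big(f(t',c)-w\big)\ge0\qquad\text{for all }t'\in T. \tag{4}$$

In case (a), let $h$ be obtained from $f(\cdot,c)$ by changing its value at $t$ to $w$. By (4), $h$ is two-cycle monotone, and hence truthful. Let $\tilde u$ be its utility function. The functions $h$ and $f(\cdot,c)$ differ in at most one point, so Lemma 10 shows that $\tilde u-u_c$ is constant on every segment in $T$. It is therefore constant on $T$. Since $w$ supports $\tilde u$ at $t$, it also supports $u_c$ there.

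In case (b), fix $t'\in T$ and put $d=t'-t$. By (4), $d\cdot f(t+sd,c)\le d\cdot w$ for $0<s\le1$. Lemma 10 gives $u_c(t)\le u_c(t')+d\cdot w$, as required. □

Next we show that raising the cost of a resource limits its use, uniformly along a path.

**Lemma 12** *Let $c,c'\in C$, let $j$ be a resource, and let $P\subseteq T$ be a polygonal path, possibly a single point. For all sufficiently large $s$,*

$$a_j\cdot f(t+sa_j,c')\le c_j\qquad\text{for all }t\in P.$$

PROOF. We may assume $c_j<\infty$. If $W$ is finite, let $\gamma=c_j$. Otherwise choose $\gamma\in C_j$ with $\gamma<c_j$. By flexibility, there is $t^*$ such that $w^*=f(t^*,c')$ satisfies $a_j\cdot w^*\le\gamma$.

For $t\in P$ and $s>0$, put $w=f(t+sa_j,c')$. The support inequalities at $t+sa_j$ and at $t^*$ give

$$u_{c'}(t)\ \ge\ u_{c'}(t+sa_j)+s\,a_j\cdot w\ \ge\ u_{c'}(t^*)-(t+sa_j-t^*)\cdot w^*+s\,a_j\cdot w.$$

Hence $a_j\cdot w\le\gamma+K/s$, where

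$$K=\max_{t\in P}\big\{u_{c'}(t)-u_{c'}(t^*)+(t-t^*)\cdot w^*\big\}.$$

This maximum is finite by the continuity in Lemma 10. If $\gamma<c_j$, the claim follows. If $W$ is finite, it follows because, for large $s$, no work in $W$ uses an amount of resource $j$ in the interval $(c_j,c_j+K/s]$. □

## 2.2 Raising one capacity

**Lemma 13** *Let $c\le c'$ agree outside entry $j$. Call $t$ good if $u_{c'}$ is supported at $t$ by some vector $w$ with $a_j\cdot w\le c_j$. Then every good point minimizes $g=u_{c'}-u_c$ over $T$.*

PROOF. Consider the set

$$Z=\{t\in T: a_j\cdot f(t,c')\le c_j\}=\{t\in T: f(t,c')\text{ fits }c\}.$$

It is nonempty by flexibility, and all its points are good. If $t$ is good, with supporting vector $w$, then for $s>0$

$$s\,a_j\cdot f(t+sa_j,c')\ \le\ u_{c'}(t)-u_{c'}(t+sa_j)\ \le\ s\,a_j\cdot w.$$

Therefore

$$t\text{ good}\quad\Longrightarrow\quad t+sa_j\in Z\ \text{ for all }s>0. \tag{5}$$

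We claim that $Z$ is polygonally connected. Given $t,t'\in Z$, join them by a polygonal path $P$ in $T$. By Lemma 12, the translated path $P+sa_j$ lies in $Z$ for some $s>0$. By (5), so do the segments from $t$ to $t+sa_j$ and from $t'$ to $t'+sa_j$. This proves the claim.

At each $t\in Z$, the vector $f(t,c')$ supports $u_{c'}$ and, by Lemma 11, also $u_c$. Lemma 10 shows that $g$ is constant on each segment in $Z$. So $g$ takes a single value $g_0$ on $Z$.

Now take any $t\in T$, and let $S=\inf\{s\ge0:t+sa_j\in Z\}$. This is finite by Lemma 12. Since $g$ is continuous on segments, $g(t+Sa_j)=g_0$. For $0\le s<S$ we have

$$a_j\cdot f(t+sa_j,c')>c_j\ge a_j\cdot f(t+sa_j,c).$$

Thus Lemma 10 gives

$$g(t)=g_0+\int_0^S a_j\cdot\big(f(t+sa_j,c')-f(t+sa_j,c)\big)\,ds\ \ge\ g_0.$$

If $t$ is good, then $S=0$ by (5), and $g(t)=g_0$. □

## 2.3 Constructing the payments

PROOF OF THEOREM 9(1). We first restrict capacities to a *box*

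$$B=\{c\in C:\underline c\le c\le\overline c\},\qquad\text{where }\underline c,\overline c\in C\text{ and }\underline c\le\overline c.$$

By flexibility, there is a type $t^B$ such that $w^B=f(t^B,\overline c)$ fits $\underline c$. For each $c\in B$, add a constant to $u_c$ so that $u_c(t^B)=0$. We claim that, for all $c\le c'$ in $B$ and all $t\in T$,

$$u_c(t)\le u_{c'}(t),\qquad\text{with equality if }f(t,c')\text{ fits }c. \tag{6}$$

Raise one entry at a time to obtain a chain $c=c^0\le c^1\le\dots\le c^m=c'$ in $B$. By Lemma 11, $w^B$ supports every $u_{c^i}$ at $t^B$. Since $w^B$ fits every $c^i$, the point $t^B$ is good for every step of the chain. By Lemma 13, each difference $u_{c^i}-u_{c^{i-1}}$ has minimum value $0$. Summing gives the inequality in (6).

If $w=f(t,c')$ fits $c$, then $w$ fits every $c^i$ and, by Lemma 11, supports every $u_{c^i}$ at $t$. So $t$ is also good for every step, and all the differences vanish at $t$. This proves (6).

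Now define $p(t,c)=u_c(t)+t\cdot f(t,c)$ on $T\times B$, using the normalized utilities. Let $c,c'\in B$ be arbitrary, and suppose that $w'=f(t',c')$ fits $c$. Then $w'$ fits the entrywise minimum $c''$ of $c$ and $c'$, which belongs to $B$. Using (6), Lemma 11, and (6) again,

$$
\begin{aligned}
p(t',c')-t\cdot w'&=u_{c'}(t')-(t-t')\cdot w'\\
&=u_{c''}(t')-(t-t')\cdot w'\ \le\ u_{c''}(t)\ \le\ u_c(t).
\end{aligned}
$$

This is (1) on $T\times B$.

These payments are unique up to a constant. Indeed, let other truthful payments on $T\times B$ give utilities $\tilde u_c$. By Lemma 10 and polygonal connectedness, $\tilde u_c-u_c$ is constant for each $c$, with value $\tilde u_c(t^B)$. The bids $(t^B,c)$ and $(t^B,\overline c)$ have the same type, and the work of each fits the capacity of the other. Applying (1) in both directions gives $\tilde u_c(t^B)=\tilde u_{\overline c}(t^B)$. So the constant does not depend on $c$.

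Finally, fix a bid $(t^\circ,c^\circ)$. On each box containing $c^\circ$, take the unique truthful payments with $p(t^\circ,c^\circ)=0$. Any two such boxes lie in a third, so by uniqueness their payments agree wherever both are defined. Together they define a payment function on $T\times C$. Any two capacities lie in a common box with $c^\circ$, so this function satisfies (1). Uniqueness on the boxes gives uniqueness on $T\times C$. □

PROOF OF THEOREM 9(2). Two-cycle monotonicity is Fact 4. To prove flexibility, fix $c,c'\in C$ and put $d=a_1+\dots+a_m$.

There is $\beta>0$ such that every $w\in W$ with $d\cdot w<\beta$ fits $c'$. If $W$ is finite, take $\beta$ below all positive values of $d\cdot w$. Otherwise every $c'_j$ is positive, and we take $\beta=\min\{1,c'_1,\dots,c'_m\}$.

Choose $c''\in C$ with $c''\le c$ and $\sum_j c''_j\le\beta/2$. Fix any $t\in T$. The work $w''=f(t,c'')$ fits $c$ and satisfies $d\cdot w''\le\beta/2$. For the utilities under truthful payments, two applications of (1) give

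$$u_c(t)-s\,d\cdot f(t+sd,c)\ \ge\ u_c(t+sd)\ \ge\ u_{c''}(t)-s\,d\cdot w''$$

for all $s>0$. Hence

$$d\cdot f(t+sd,c)\le\frac\beta2+\frac{u_c(t)-u_{c''}(t)}s. \tag{7}$$

For large $s$ this is less than $\beta$, so $f(t+sd,c)$ fits $c'$. □

PROOF OF THEOREM 7. The equivalence and the uniqueness follow from Theorems 5 and 9. By (1), all bids with work $0$ receive the same payment, which we normalize to $0$. By (7) and the choice of $\beta$ for finite $W$, we have $f(t+s\mathbf 1,c)=0$ for all large $s$. The utility of these bids is $0$, so Lemma 10 yields (3). □

Theorem 9 also removes the assumption that there are finitely many solutions.

**Corollary 14** *Consider coordinate capacities with $C=(0,\infty)^k$, an arbitrary $W$, and a convex upward closed $T$. A work function is truthful if and only if it is two-cycle monotone, flexible, and truthful for fixed capacities. For $k=1$, it is truthful if and only if it is two-cycle monotone and $\lim_{t\to\infty}f(t,c)=0$ for every $c$.*

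PROOF. The first statement is Theorem 9, using case (b). For $k=1$, use case (a) and Theorem 5. Two-cycle monotonicity makes each $f(\cdot,c)$ nonincreasing, so flexibility is equivalent to the stated limit. □

Already for $k=2$, truthfulness for fixed capacities does not follow from the other two conditions when $W$ is infinite (Appendix A.2).

# 3 Applications

## 3.1 From public to private capacities

Call $f$ *stable* if $f(t,c)=f(t,c')$ whenever $c\le c'$ and $f(t,c')$ fits $c$. In words, removing unused capacity does not change the work.

An algorithm is stable if it orders the solutions using only the types and returns the first feasible one. Another example is an algorithm that assigns jobs one by one, each to the first machine with enough room, where the orders of jobs and machines depend only on the types and on earlier assignments. Indeed, after unused capacity is removed, every choice it made is still available and every rejected choice is still infeasible. Theorem 19 of [APP09] uses this idea for the one-parameter greedy algorithm. It now applies in every dimension.

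**Corollary 15** *Let $T$ be convex and upward closed. Assume that $W$ is finite or that none of the sets $C_j$ has a smallest element. A stable, flexible work function that is truthful for fixed capacities is truthful.*

PROOF. Suppose that $w=f(t,c)$ fits $c'$ and $w'=f(t',c')$ fits $c$. Both works fit the entrywise minimum $c''$ of $c$ and $c'$. By stability, $w=f(t,c'')$ and $w'=f(t',c'')$. Truthfulness for the fixed capacity $c''$ gives (2). Now apply Theorem 9(1). □

## 3.2 Bounded costs with reserve values

Costs need not be unbounded if the algorithm never buys a kind of work at its highest possible cost.

**Corollary 16** *Consider coordinate capacities, a finite $W$, and $T=\prod_j[L_j,H_j]$. Suppose that $f_j(t,c)=0$ whenever $t_j=H_j$. Then $f$ is truthful if and only if it is two-cycle monotone.*

PROOF. Necessity is Fact 4. For sufficiency, extend $f$ to $\prod_j[L_j,\infty)$ by $f(t,c)=f(\hat t,c)$, where $\hat t_j=\min\{t_j,H_j\}$. For $w=f(t,c)$ we have $t-\hat t\ge0$ and $(t-\hat t)\cdot w=0$. Thus, for two bids as in (2),

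$$(t-t')\cdot(w'-w)=(\hat t-\hat t')\cdot(w'-w)+(t-\hat t)\cdot w'+(t'-\hat t')\cdot w\ \ge\ 0.$$

So the extension is two-cycle monotone. It is flexible because $f(H,c)=0$ for all $c$. Theorems 5 and 9(1) complete the proof. □

## 3.3 Nonadditive costs and knapsack constraints

Let $J$ be a finite set of jobs, and let the type specify a cost $t(S)$ for each $S\subseteq J$. Job $x$ uses a public amount $b_j(x)\ge0$ of resource $j$, such as memory or energy. The agent can perform $S$ if $\sum_{x\in S}b_j(x)\le c_j$ for all $j$, where $c\in\mathbb R_+^m$ is private.

**Corollary 17** *Let $T$ be the class of all additive, all submodular, all subadditive, or all supermodular cost functions that are nondecreasing and vanish on $\emptyset$. A rule assigning a feasible set of jobs to each bid is truthful if and only if it is two-cycle monotone and flexible.*

PROOF. Use one coordinate for each $S\subseteq J$, and represent $S$ by the corresponding unit vector. Let $a_j$ be the additive function $S\mapsto\sum_{x\in S}b_j(x)$. Each listed class is a convex cone containing every $a_j$, and so is upward closed. Apply Theorems 5 and 9. □

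# 4 Domains that are not upward closed

Theorem 18 of [APP09] shows that two-cycles do not suffice on certain two-parameter domains. We now identify all convex domains of nonnegative types on which this happens for flexible functions with finite range. On those domains, longer cycles do not help either.

**Theorem 18** *Consider coordinate capacities with $k\ge2$ and $(0,\infty)\subseteq C_j$ for all $j$. Let $T\subseteq\mathbb R_+^k$ be convex, with more than one point, and let $\overline T$ be its closure.*

1. *If $\overline T$ is upward closed, then every flexible, two-cycle monotone work function with finite range is truthful.*
2. *Otherwise, for every $\ell\ge2$, there is a flexible, $\ell$-cycle monotone work function with $\ell+1$ values that is not truthful.*

PROOF. For part 1, extend $f$ to $\overline T$ as follows. Given $t\in\overline T\setminus T$ and $c$, choose a sequence in $T$ that converges to $t$ and on which $f(\cdot,c)$ is constant. Such a sequence exists because the range is finite. Let $f(t,c)$ be this constant. Inequality (2) passes to the limit, since works and capacities are fixed along the sequences. The extension is also flexible, so it is truthful by Theorems 5 and 9(1). Hence so is the original function.

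We prove part 2 in four steps.

*Choice of a direction.* After renaming the coordinates, there is $v\in\mathbb R_+^k$ with $v_1=0$ such that

- $\sigma(t)=v\cdot t$ is not constant on $T$, and
- for every $M$, the coordinate $t_1$ is bounded on $\{t\in T:\sigma(t)\le M\}$.

To see this, take $t^*\in\overline T$, an index $j$ and $s>0$ with $t^*+se_j\notin\overline T$. There is no sequence $t^n\in T$ whose $j$-th coordinate tends to infinity while the others stay bounded. Otherwise the points $t^*+(s/t^n_j)(t^n-t^*)$ would eventually lie in $\overline T$, and they converge to $t^*+se_j$.

If some coordinate other than $j$ varies on $T$, choose $v_j=0$ and all other entries positive, so that $v\cdot t$ is not constant. Then rename $j$ as $1$. Otherwise only coordinate $j$ varies. In that case take $v=e_j$, and rename any other coordinate as $1$.

*The function.* The set $\sigma(T)$ is an interval with more than one point. Choose $\theta_0$ and $\epsilon>0$ such that it contains $\theta_i=\theta_0-2i\epsilon$ for $0\le i\le\ell+1$. Choose $\eta>0$ such that $\eta t_1\le\epsilon/2$ for all $t\in T$ with $\sigma(t)\le\theta_0$. The works are

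$$z^0=0,\qquad z^i=iv+\eta e_1\quad(0<i<\ell),\qquad z^\ell=\ell v.$$

Put $q_0=0$, $q_i=\theta_1+\dots+\theta_i$, and $U_i(t)=q_i-t\cdot z^i$. At a bid $(t,c)$, give $z^i$ the score $U_i(t)$, with one exception: if $c_1<\eta$, then $z^\ell$ has score $U_\ell(t)+\epsilon$. Let $f(t,c)$ be the work of highest score among those that fit $c$, breaking ties in favor of the smallest index.

If $\sigma(t)\ge\theta_0$, then $U_i(t)\le-2\epsilon$ for all $i\ge1$, so $f(t,c)=0$. Thus $f$ is flexible.

For $1\le i\le\ell$, define

$$D_i(t)=U_{i-1}(t)-U_i(t)=\sigma(t)-\theta_i+\chi_i\eta t_1,$$

where $\chi_1=1$, $\chi_\ell=-1$, and $\chi_i=0$ otherwise. By the choice of $\eta$,

$$D_{i+1}(t)\ge D_i(t)+\epsilon\qquad\text{if }\sigma(t)\le\theta_0\text{ and }1\le i<\ell. \tag{8}$$

*Cycles with at most $\ell$ edges are nonnegative.* Consider an edge from a bid $(t,c)$ with work $z^i$ to a bid whose work $z^h$ fits $c$. Call it an edge $i\to h$, and define its *slack* as

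$$U_i(t)-U_h(t)=t\cdot(z^h-z^i)+q_i-q_h.$$

The length of a cycle is the sum of its slacks. If $c_1\ge\eta$, the slack is nonnegative by the definition of $f$. If $c_1<\eta$, only $z^0$ and $z^\ell$ can fit $c$. In that case an edge $0\to\ell$ has slack at least $\epsilon$, and an edge $\ell\to0$ has slack at least $-\epsilon$. So only edges $\ell\to0$ can have negative slack.

We claim that every edge with $h\ge i+2$ has slack at least $\epsilon$. There are three cases.

1. ($c_1<\eta$.) The edge is $0\to\ell$, which was treated above.
2. ($\sigma(t)>\theta_0$.) Then $i=0$, and the slack is $-U_h(t)\ge2\epsilon$.
3. ($c_1\ge\eta$ and $\sigma(t)\le\theta_0$.) The work $z^{i+1}$ fits $c$, because its first coordinate is $\eta$ and its other coordinates are at most those of $z^h$. Hence $D_{i+1}(t)\ge0$. By (8), the slack $D_{i+1}(t)+\dots+D_h(t)$ is at least $\epsilon$.

A cycle in which a work repeats splits into two cycles with fewer edges and the same total length. It is therefore enough to consider cycles with distinct works. Such a cycle has at most one edge $\ell\to0$, and is nonnegative if it has none. If it has one, the other edges lead from index $0$ to index $\ell$ in at most $\ell-1$ steps. One of them raises the index by at least two, and its slack compensates for that of $\ell\to0$. Thus $f$ is $\ell$-cycle monotone.

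*A negative cycle with $\ell+1$ edges.* Let $c$ be a capacity that all the works fit. Take a segment in $T$ along which $\sigma$ goes from $\theta_0$ to $\theta_{\ell+1}$. Each $D_i$ is positive at the first endpoint and negative at the second, so it vanishes at some point $t^i$ of the segment. By (8), the highest scores at $(t^i,c)$ are exactly those of $z^{i-1}$ and $z^i$. Hence $f(t^i,c)=z^{i-1}$, and this bid gives an edge $i-1\to i$ of slack $0$.

Let $c'$ be obtained from $c$ by setting $c'_1=\eta/2$. The number $(q_\ell+\epsilon/2)/\ell$ lies in $[\theta_\ell,\theta_0]$, so it equals $\sigma(t')$ for some $t'\in T$. Then $U_\ell(t')=-\epsilon/2$. At the bid $(t',c')$, the work $z^\ell$ fits and has score $\epsilon/2>0$, so $f(t',c')=z^\ell$. This gives an edge $\ell\to0$ of slack $-\epsilon/2$.

The cycle $(t^1,c),\dots,(t^\ell,c),(t',c')$ therefore has length $-\epsilon/2$. By Fact 4, $f$ is not truthful. □

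# A Postponed proofs

## A.1 Proof of Lemma 10

For $0\le r<s\le S$, the support inequalities at the two points give

$$(s-r)\,d\cdot w(s)\ \le\ u(t+rd)-u(t+sd)\ \le\ (s-r)\,d\cdot w(r).$$

So $s\mapsto d\cdot w(s)$ is nonincreasing on $[0,S]$, hence bounded and Riemann integrable. The same inequalities show that $u$ is Lipschitz on the segment. Summing them over any partition of $[0,S]$ places $u(t)-u(t+Sd)$ between the lower and upper Riemann sums of $d\cdot w(s)$. This proves the formula. □

## A.2 The third condition in Corollary 14 is needed

Let $T=W=\mathbb R_+^2$ and $C=(0,\infty)^2$. Define $w=f(t,c)$ as follows. Let $w_2$ be the point of $[0,c_2]$ closest to $1-t_2$, and let $w_1$ be the point of $[0,c_1]$ closest to $1-t_1+w_2$. The function is flexible, since $f((1,1),c)=0$.

Every work $w'$ that fits $c$ satisfies

$$(t_1-1+w_1-w_2)(w'_1-w_1)+(t_2-1+w_2)(w'_2-w_2)\ge0.$$

For two bids as in (2), add this inequality to the one with the bids exchanged. With $x=w'-w$, we obtain

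$$(t-t')\cdot x\ \ge\ x_1^2-x_1x_2+x_2^2\ \ge\ 0.$$

So $f$ is two-cycle monotone.

For $c=(2,2)$ and $t\in[0,1]^2$, however, $f(t,c)=(2-t_1-t_2,\,1-t_2)$. If $f(\cdot,c)$ were truthful, Lemma 10 would give $u_c(0,0)-u_c(1,1)=2$ along the path through $(1,0)$. It would give the value $1$ along the path through $(0,1)$, a contradiction. □
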